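# Verifying Two-Sided Contracts for Perturbed Linear Systems: Completeness up to a Margin without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharf, Besselink and Johansson gave a linear programming test which is sufficient for a strictly stable perturbed linear system to satisfy a linear time-invariant contract. The test can reject contracts that hold with a wide margin. We give a verification algorithm for contracts with extendable assumptions and two-sided guarantees, and for systems with polyhedral initial sets and compact noise sets. No condition is placed on the spectrum of the system, and the inputs may be unbounded. For rational data and semialgebraic noise sets, every answer of the algorithm is correct, and it halts unless the contract is satisfied with asymptotic margin exactly zero. The algorithm uses a hierarchy of linear programs indexed by a phase in a compact group. Quantifier elimination is needed at this step when the group is infinite. We prove that, for a satisfied contract, the hierarchy converges to the asymptotic worst case. An algorithm that did without either two-sidedness or the margin would decide the Positivity Problem for linear recurrences.

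## I. Introduction

An assume/guarantee contract specifies what a component must deliver whenever its input is admissible. Since the requirement concerns all times, a verification method must summarize infinitely many conditions by finitely many. When the summary is conservative, a negative answer does not tell the designer whether the component or the method is at fault. This paper develops a summary whose conservatism vanishes.

### A. Background and Related Work

Linear programming (LP) tools for contracts on discrete-time systems were introduced in [2] and extended to perturbed systems by Sharf, Besselink and Johansson [1]. Their Theorem 4 moves the noise from the system into the guarantees. Their Algorithm 3 bounds its effect uniformly in time and applies $k$-induction, and their Theorem 5 shows that a positive answer is correct. The algorithm requires strict stability, and a negative answer is inconclusive. The papers [3], [4] treat refinement and composition of contracts.

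For strictly stable systems with inputs in a fixed bounded set, infinite-horizon reachable sets can be approximated from outside [5], [6]. Exact reachability is decidable under further spectral and interior-point conditions, and is Positivity-hard in general [7]. Safety can also be certified when it survives a small perturbation of every transition [8]. These results do not cover an integrator that stays bounded only because the assumptions couple its inputs over time. Safety under perturbations of the initial state has been studied without stability in [9], [10], [11], for systems without inputs.

Time-invariant linear inequalities are also known as linear constraint loops. Their termination over the reals was recently shown to be decidable [12], and coNP-complete [13]. Those results concern the existence of runs. We need to know which pairs of endpoints long runs can approximately join.

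### B. Contributions

Our main result, Theorem 2, strengthens [1, Theorem 5] for two-sided contracts under the standing assumptions of Section II. It removes strict stability and makes negative answers conclusive. It also guarantees a positive answer whenever the contract holds with a positive asymptotic margin. To our knowledge, no earlier result gives such completeness for systems that are not strictly stable and whose inputs are coupled over time.

The proof rests on Theorem 1, which concerns stationary linear programs whose objective depends on two-sidedly constrained quantities at the two ends of the horizon. We keep the first and last $N$ steps and impose only weighted sums of the constraints in between. We show that the resulting values converge to the limit superior of the finite-horizon values.

Several ingredients are borrowed.

- Summing constraints along a run is the idea behind the state equation of Petri nets [14].
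- Summability of slack is familiar from turnpike theory [15].
- Replacing time by a phase on a torus is standard for linear recurrences [9], [10], [16].
- Polynomial runs and their duality with multipliers appear in [12].
- Inequalities are repaired by homogeneous runs in [12] and in [13], which credits Wang and Tan.

The new steps are the cutoff lemma (Lemma 3) and the gluing argument built on it. We prove no convergence rate for the general hierarchy. For strictly stable systems with a boundedness condition, a routine truncation gives a logarithmic rate (Theorem 3).

Section II fixes the setting. Section III treats stationary linear programs, Section IV applies them to contracts, and Section V gives examples.

*Notation.* We write $\mathbb N=\{0,1,\dots\}$, and $\mathbb T$ is the unit circle. The norm $\|\cdot\|$ is the maximum norm, and vector inequalities are entrywise. The shift is $(\xi v)(k)=v(k+1)$. We fix a Banach limit $\operatorname{LIM}$, that is, a positive shift-invariant linear extension of the limit to bounded sequences. It acts entrywise and complex-linearly, and is used only in proofs.

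## II. Background

### A. Systems and Contracts

As in [1], the system $\Sigma$ has state $x(k)\in\mathbb R^{n_x}$ and obeys
$$
\begin{aligned}
x(k+1)&=Ax(k)+Bd(k)+E\omega(k), &&\omega(k)\in\mathcal P,\\
y(k)&=Cx(k)+Dd(k)+F\zeta(k), &&\zeta(k)\in\mathcal R,
\end{aligned}
$$
with $x(0)\in\mathcal X_0(d(0))$. A trajectory is *nominal* if $\omega=0$ and $\zeta=0$. A linear time-invariant (LTI) contract $\mathcal C$ of depth $m\ge1$ has assumptions and guarantees
$$
\sum_{r=0}^m\mathfrak A^rd(k+r)\le\mathfrak a,\qquad
o(k):=\sum_{r=0}^m\mathfrak G^r\begin{bmatrix}d(k+r)\\y(k+r)\end{bmatrix}-\mathfrak g\le0. \tag{1}
$$
Let $\mathcal D$ be the set of inputs satisfying the assumptions for all $k\in\mathbb N$. All trajectories below have inputs in $\mathcal D$. We write $\Sigma\vDash\mathcal C$ if each of them satisfies the guarantees for all $k$.

We make three **standing assumptions**.

1. The set $\mathcal D$ is nonempty and *extendable*: any sequence of at least $m+1$ inputs satisfying the assumptions continues to an element of $\mathcal D$.
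2. The graph of $\mathcal X_0(\cdot)$ is polyhedral, and $\mathcal X_0(d(0))\ne\emptyset$ for all $d\in\mathcal D$. A fixed nonempty polyhedron is a special case.
3. The sets $\mathcal P,\mathcal R$ are compact and contain $0$.

Constant offsets can be modelled by an input fixed at $1$. In algorithmic statements, the data are rational and $\mathcal P,\mathcal R$ are semialgebraic over $\mathbb Q$.

**Definition 1.** The contract is *two-sided* if there is an $M$ such that $\|o(0)\|\le M$ for all vectors $(d(r),y(r))_{r=0}^m$ satisfying both inequalities (1) at $k=0$.

This property can be tested, and $M$ found, by LP. It holds when every guaranteed quantity is confined to an interval. It also follows from the boundedness hypotheses of [1, Theorem 3].

Let $\theta_{k,i}$ be the supremum of $o_i(k)$ over all trajectories, and put
$$\theta_k=\max_i\theta_{k,i},\qquad \theta_\infty=\limsup_{k\to\infty}\theta_k.$$
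Then $\Sigma\vDash\mathcal C$ if and only if $\theta_k\le0$ for all $k$. We call $-\theta_\infty$ the *asymptotic margin*.

Write $\mathfrak G^r=[\mathfrak G^r_d,\mathfrak G^r_y]$, $T=\sum_r\mathfrak G_y^rCA^r$ and $\mathbf d(k)=(d(k),\dots,d(k+m))$. For a suitable matrix $L$, nominal trajectories satisfy
$$o(k)=Tx(k)+L\mathbf d(k)-\mathfrak g. \tag{2}$$
The supremum $\hat\theta_{k,i}$ of $o_i(k)$ over nominal trajectories is the value of an LP, by extendability. The noise enters additively and is chosen independently at each time. This gives the identity underlying [1, Theorem 4]:
$$
\theta_{k,i}=\hat\theta_{k,i}+\tau_i^k,\qquad
\tau_i^k=\tau_i^0+\sum_{j<k}\max_{\omega\in\mathcal P}\,(TA^jE\omega)_i. \tag{3}
$$
Here $\tau^0_i$ is the largest contribution of the noise to $o_i(0)$. The sequence $\tau_i^k$ is nondecreasing in $k$.

### B. Classical Tools

**Lemma 1** (Tucker [17]). For every subspace $W\subseteq\mathbb R^q$ there are nonnegative vectors $w\in W$ and $c\in W^\perp$ with complementary supports.

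Let $\Lambda\subset\mathbb T$ be finite, and let $\Gamma$ be the multiplicative group it generates. Let $G$ be the compact group of homomorphisms $g:\Gamma\to\mathbb T$. By the Kronecker–Weyl theorem, the elements $\gamma_n:\lambda\mapsto\lambda^n$, $n\in\mathbb N$, are equidistributed in $G$ and visit every nonempty open set with bounded gaps.

If $\Lambda$ consists of algebraic numbers, a basis of its multiplicative relations is computable [18]. Hence $G$ is an explicitly given real algebraic subset of $\mathbb T^\Lambda$. We also use Tarski's theorem that the first-order theory of the reals is decidable [19].

## III. A Convergent Hierarchy for Stationary Linear Programs

### A. The Relaxation

Fix real matrices $H_0,H_1$ and a vector $h$, and let $H(\xi)=H_0+H_1\xi$. The *slack* of a signal $z$ is
$$s(k)=h+H_0z(k)+H_1z(k+1)\in\mathbb R^q.$$
A *run of length $n$* is a sequence $z(0),\dots,z(n)$ with $s(k)\ge0$ for $0\le k<n$.

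A row of $H(\xi)$ is *paired* if its negative is also a row. The slack of a paired row is uniformly bounded on runs. Let $f$ be a continuous function of the paired entries of two slack vectors, and set
$$V_n=\sup\{f(s(0),s(n-1)):\ z\text{ is a run of length }n\},$$
with $\sup\emptyset=-\infty$.

Choose a finite set $\Lambda\subset\mathbb T$, closed under conjugation, that contains $1$ and every $\lambda\in\mathbb T$ at which some set of rows of $H(\lambda)$ has smaller rank than it has over $\mathbb R(\xi)$. Let $\Gamma$ and $G$ be as above. For $J\in\mathbb N$, define a nonnegative kernel on $G$ by
$$
\kappa_J(g)=\text{const}\cdot\prod_{\lambda\in\Lambda}\big(2+g(\lambda)+\overline{g(\lambda)}\big)^J=\sum_{\lambda\in\Lambda_J}\kappa_{J,\lambda}\,g(\lambda),
$$
normalized by $\kappa_{J,1}=1$. Here $\Lambda_J=\{\prod_{\lambda\in\Lambda}\lambda^{j_\lambda}:|j_\lambda|\le J\}$, and $\kappa_{J,\lambda}=\kappa_{J,\bar\lambda}>0$. The product has its only maximum at the identity when $J\ge1$, so the probability densities $\kappa_J$ concentrate there. Thus
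$$\epsilon_J:=\max_{\lambda\in\Lambda}|1-\kappa_{J,\lambda}|\to0\quad\text{as }J\to\infty.$$

The relaxation is based on the summation identity
$$
\sum_{a\le k<b}\lambda^{-k}s(k)=h\sum_{a\le k<b}\lambda^{-k}+H(\lambda)\sum_{a\le k<b}\lambda^{-k}z(k)+\lambda H_1\big(\lambda^{-b}z(b)-\lambda^{-a}z(a)\big). \tag{4}
$$
Fix $N\ge1$ and $g\in G$. The variables are:

- a head $z(0),\dots,z(N)$, with slack $s$;
- a tail $z'(-N),\dots,z'(0)$, with slack $s'$;
- complex vectors $Z_\lambda,S_\lambda$ and scalars $\nu_\lambda$ for $\lambda\in\Lambda_N$, with conjugate values at conjugate $\lambda$.

Let $\Theta_N(g)$ be the supremum of $f(s(0),s'(-1))$ subject to
$$s(k)\ge0\quad(0\le k<N),\qquad s'(k)\ge0\quad(-N\le k<0), \tag{5a}$$
$$S_\lambda=\nu_\lambda h+H(\lambda)Z_\lambda+\lambda H_1\big(\overline{g(\lambda)}\lambda^Nz'(-N)-\lambda^{-N}z(N)\big), \tag{5b}$$
$$(1-\lambda)\nu_\lambda=\lambda\big(\overline{g(\lambda)}\lambda^N-\lambda^{-N}\big), \tag{5c}$$
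$$\sum_{\lambda\in\Lambda_J}\kappa_{J,\lambda}\lambda^jS_\lambda\ge0\qquad(0\le J\le N,\ 0\le j\le N). \tag{5d}$$
For concave piecewise affine $f$, this is an LP. Put $\Theta_N=\sup_{g\in G}\Theta_N(g)$.

**Theorem 1.** For every $H$ and $h$, and every continuous function $f$ of the paired entries,
$$\Theta_N\ge\sup_{n\ge2N}V_n\qquad\text{and}\qquad\lim_{N\to\infty}\Theta_N=\limsup_{n\to\infty}V_n.$$

The difficulty is to turn a solution of (5) into a run that satisfies every inequality exactly, although some inequalities cannot be given uniformly positive slack.

### B. Orders and Cutoffs

An *annihilator* is a polynomial row vector $\mu(\xi)$ with $\mu(\xi)H(\xi)=0$. It is real unless stated otherwise. A signal $v$ on an interval of integers is *consistent* if $(\mu(\xi)v)(k)=0$ for every annihilator, wherever this expression is defined.

The left kernel of the map $z\mapsto H(\xi)z|_{[0,n)}$ consists of the annihilators of degree less than $n$. Hence $s$ is the slack of a run of length $n$ if and only if $s\ge0$ and $s-h$ is consistent on $[0,n)$.

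In this subsection the rows are divided into *soft* and *tight* rows, and we assume:
$$\text{some annihilator }\mu^*\text{ has }\mu^*(1)\text{ zero on soft rows and positive on tight rows.} \tag{6}$$
The first lemma assigns to each row an order, which measures how much slack the row can carry over a long interval.

**Lemma 2.** There are orders $r_i\in\mathbb N\cup\{\infty\}$, equal to zero exactly on the soft rows, with the following properties.

(a) If $v$ is bounded, consistent on $\mathbb N$ and nonnegative in the tight rows, then $\sum_k(k+1)^{r-1}v_i(k)<\infty$ for every integer $1\le r\le r_i$.

(b) For each $n\ge1$ there is a consistent signal $p^n$ on $[0,n)$, bounded uniformly in $n$, with $p^n_i\ge n^{-r_i}$ if $1\le r_i<\infty$ and $p_i^n=0$ if $r_i=\infty$.

*Proof.* Let $I_1$ be the set of tight rows, and put $r_i=0$ elsewhere. Suppose that $I_r$ is defined and that orders $r_i<r$ have been assigned outside it. Consider the subspace
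$$W_r=\big\{\mu(1)|_{I_r}:\ \mu\text{ is an annihilator and }(\xi-1)^{r+1-r_i}\text{ divides }\mu_i\text{ for all }i\notin I_r\big\}.$$
Take $w^r\in W_r$ and $c^r\in W_r^\perp$ from Lemma 1. Let $I_{r+1}$ be the support of $w^r$, and put $r_i=r$ on the support of $c^r$. Rows that lie in every $I_r$ get order $\infty$.

(a) We show by induction on $r\ge0$ that $\sum_k(k+1)^rv_i(k)<\infty$ for $i\in I_{r+1}$. For $r\ge1$, let $\mu$ be an annihilator producing $w^r$. For $r=0$, let $\mu=\mu^*$. In both cases $\mu(1)$ is nonnegative with support $I_{r+1}$.

Let $\chi\ge0$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\phi(k)=k^r\chi(k/t)$ for large $t$. Expand $\mu_i=\sum_j\mu_{ij}(\xi-1)^j$. Summation by parts in $\sum_{k\ge0}\phi(k)(\mu(\xi)v)(k)=0$ gives
$$\sum_{i,j}\mu_{ij}\sum_{k\ge0}\big((\xi^{-1}-1)^j\phi\big)(k)\,v_i(k)=O(1),$$
uniformly in $t$.

For $j>r$, the $j$-th difference of $\phi$ has size $O(t^{r-j})$ and is supported on $O(t)$ points, so these terms are bounded. Soft rows contribute only such terms.

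For $1\le j\le r$, the difference is $O((k+1)^{r-j})$. If $i\in I_r$, then $r-j\le r-1$. If $i\notin I_r$ and $\mu_{ij}\ne0$, then $r-j\le r_i-1$. Both kinds of terms are bounded by the induction hypothesis. Therefore $\sum_k\phi(k)\mu(1)v(k)=O(1)$, and we let $t\to\infty$.

(b) Fix $r\ge1$. Consider polynomial signals $p$ that are constant on the rows in $I_r$ and have $\deg p_i\le r-r_i$ on the other rows. Such a signal is consistent exactly when $(\mu(\xi)p)(0)=0$ for all annihilators $\mu$.

This functional does not involve the rows outside $I_r$ exactly when $\mu$ satisfies the divisibility conditions defining $W_r$. By linear duality, the values on $I_r$ of the consistent signals $p$ therefore form $W_r^\perp$. Choose a consistent $p^{(r)}$ with value $c^r$.

On $[0,n)$, row $i$ of $n^{-r}p^{(r)}$ vanishes if $r_i>r$, is a positive constant times $n^{-r}$ if $r_i=r$, and is $O(n^{-r_i})$ if $r_i<r$. Set $p^n=\sum_rK_rn^{-r}p^{(r)}$, summing over the finite positive orders that occur. Choosing the constants $K_r$ large enough, from the largest $r$ downwards, gives (b). ∎

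Multiplying a consistent signal by a slowly varying function destroys consistency. The next lemma restores it, with an error small enough to be absorbed by $o(1)\,p^n$.

**Lemma 3.** Let $v$ be real, bounded, consistent on $\mathbb N$ and nonnegative in the tight rows, with $\operatorname{LIM}_k\lambda^{-k}v(k)=0$ for all $\lambda\in\Lambda$. Let $\psi$ be a smooth real function supported in $[\delta,3/2]$, where $\delta>0$. Suppose that $n\to\infty$ along a sequence for which
$$Y_i(n):=\sum_{\delta n\le k<2n}v_i(k)=o\big(n^{1-r_i}/\log n\big)\qquad(1\le r_i<\infty). \tag{7}$$
Then there are real consistent signals $u^n$ on $[0,2n)$ such that $u_i^n=0$ if $r_i=\infty$, and
$$\max_{0\le k<2n}|u_i^n(k)-\psi(k/n)v_i(k)|=o(n^{-r_i})\qquad\text{if }r_i<\infty.$$

The proof is in the Appendix. Reversing time exchanges $H_0$ and $H_1$ and preserves both $\Lambda$ and the spaces $W_r$. Hence Lemmas 2(a) and 3 also hold on the negative half-line, with the same orders.

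### C. Proof of Theorem 1

Given a run of length $n\ge2N$, take $g=\gamma_n$ and $z'(k)=z(n+k)$. Let $\nu_\lambda$, $Z_\lambda$ and $S_\lambda$ be the sums of $\lambda^{-k}$, $\lambda^{-k}z(k)$ and $\lambda^{-k}s(k)$ over $N\le k<n-N$. Then (5a)–(5c) hold, and the left side of (5d) is $\sum_k\kappa_J(\gamma_{j-k})s(k)\ge0$. This proves the first claim.

It remains to show that $\Theta:=\limsup_N\Theta_N\le\limsup_nV_n$. We may assume $\Theta>-\infty$.

*Step 1: Making the slack bounded.* Let $I$ be the set of rows used by some annihilator with nonnegative coefficients. It contains all paired rows. Apply Lemma 1 to the space of consistent signals on $[0,n)$. This gives a nonnegative consistent signal that is positive at all times in every row outside $I$. It necessarily vanishes in the paired rows.

Adding a large multiple of this signal repairs any violation outside $I$ without changing $f$. Thus deleting the rows outside $I$ preserves every $V_n$. Keeping the same $\Lambda$, it cannot decrease $\Theta_N$. We may therefore assume that $I$ contains all rows.

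By summing, we obtain one annihilator $\mu^\circ$ with nonnegative coefficients that uses every row. Put $k_0=1+\deg\mu^\circ$. Since $\mu^\circ(\xi)s=\mu^\circ(1)h$, the slack of any run is bounded by a fixed constant, except at its first and last $k_0$ times.

*Step 2: Limits of the heads and tails.* Along a subsequence of $N$, choose phases $g_N\to g$ and feasible points of (5) whose objective values tend to $\Theta$. By a diagonal argument we may assume that
$$s_N(k)\to\sigma(k)\quad(k\ge k_0),\qquad s'_N(k)\to\sigma'(k)\quad(k<-k_0),$$
and that the paired entries of $s_N(0)$ and $s'_N(-1)$ converge.

We now define $\sigma$ on $[0,k_0)$. For each annihilator $\mu$ and all large $N$, we have $(\mu(\xi)(s_N-h))(0)=0$. So the contribution of $s_N|_{[0,k_0)}$ to this expression converges. These contributions, together with the paired entries at time $0$, span a finite-dimensional space of linear functionals of $s_N|_{[0,k_0)}$. A linear image of the nonnegative orthant is closed, so one nonnegative block $\sigma|_{[0,k_0)}$ attains all their limits. Complete $\sigma'$ in the same way.

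The signals $\sigma$ and $\sigma'$ are now bounded and nonnegative, $\sigma-h$ and $\sigma'-h$ are consistent, and $f(\sigma(0),\sigma'(-1))=\Theta$.

Consider the vectors $\bar s\ge0$ for which the constant signal $\bar s-h$ is consistent. They form a convex set containing $\operatorname{LIM}\sigma$. Choose $\bar s$ in this set with maximal support. Call row $i$ soft if $\bar s_i>0$, and tight otherwise.

No consistent constant is nonnegative and nonzero on the tight rows, since a small multiple of it could be added to $\bar s$. The consistent constants form the orthogonal complement of $\{\mu(1):\mu\text{ an annihilator}\}$. Lemma 1, applied to their projection on the tight rows, thus gives (6).

Put $\alpha=\sigma-\bar s$ and $\beta=\sigma'-\bar s$. Both are consistent, and by Lemma 2(a) their tight rows are summable. For $\lambda\in\Gamma$, define
$$a_\lambda=\operatorname{LIM}_k\lambda^{-k}\alpha(k),\qquad b_\lambda=\operatorname{LIM}_k\lambda^k\beta(-k),\qquad c_\lambda=\overline{g(\lambda)}\,b_\lambda-a_\lambda.$$
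These vectors vanish in the tight rows, and $\mu(\lambda)a_\lambda=\mu(\lambda)b_\lambda=0$ for every annihilator.

*Step 3: A bridge between head and tail.* We construct vectors $w_\lambda$ such that
$$k\mapsto\lambda^k(kc_\lambda+w_\lambda)\text{ is consistent,} \tag{8}$$
$$\sum_{\lambda\in\Lambda_J}\kappa_{J,\lambda}\lambda^kw_\lambda\ge0\ \text{ in the tight rows, for all }J,k\in\mathbb N. \tag{9}$$

For $\ell\le N$, enlarge the middle part of the $N$-th feasible point by setting
$$S^N_\lambda(\ell)=S_\lambda+\sum_{\ell\le k<N}\lambda^{-k}s_N(k)+\overline{g_N(\lambda)}\sum_{-N\le k<-\ell}\lambda^{-k}s'_N(k).$$
By (4), these vectors satisfy (5b) and (5c) with $\ell$ in place of $N$, for new $\nu_\lambda$ and $Z_\lambda$. Since $\kappa_J\ge0$ on $G$, they still satisfy (5d) for all $J,j\le N$.

Let $\mu$ be a complex annihilator with $\mu(\lambda)$ zero on the soft rows, and put $\mu_\lambda(\xi)=(\mu(\xi)-\mu(\lambda))/(\xi-\lambda)$. Then $\mu_\lambda(\xi)H(\xi)=-\mu(\lambda)H_1$. Hence, for any signal $z$ with slack $s$,
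$$\mu(\lambda)H_1z=-\mu_\lambda(\xi)(s-\bar s)-\mu_\lambda(1)(\bar s-h).$$
Multiply (5b) by $\mu(\lambda)$ and substitute this expression. By (5c) and $\mu(1)(\bar s-h)=0$, the constant terms add up to $\nu_\lambda\mu(\lambda)\bar s=0$. For $\ell>k_0+\deg\mu$ and large $N$, we obtain
$$
\mu(\lambda)S^N_\lambda(\ell)=\lambda^{1-\ell}\big(\mu_\lambda(\xi)(s_N-\bar s)\big)(\ell)-\overline{g_N(\lambda)}\lambda^{1+\ell}\big(\mu_\lambda(\xi)(s'_N-\bar s)\big)(-\ell). \tag{10}
$$

Fix a large $\ell$. Taking $\lambda=1$ and $\mu=\mu^*$ shows that the tight entries of $S_1^N(\ell)$ are bounded in $N$, as they are nonnegative by (5d) with $J=0$.

The tight entries of every $S^N_\lambda(\ell)$ are then bounded too. Otherwise, normalizing one row of (5d) for a fixed $J$ and passing to a limit would give a nonzero trigonometric polynomial that is nonnegative on $\mathbb N$ and has mean zero. This contradicts equidistribution.

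Pass to a subsequence along which these tight entries converge for every $\lambda\in\Gamma$. They then converge for all larger $\ell$ as well. The limits in turn converge as $\ell\to\infty$, by summability of the tight rows of $\alpha$ and $\beta$. Define the tight entries of $w_\lambda$ to be these double limits. This gives (9).

Letting $N\to\infty$ in (10) and applying $\operatorname{LIM}_\ell$ gives
$$\mu(\lambda)w_\lambda+\lambda\mu'(\lambda)c_\lambda=0, \tag{11}$$
where $\mu'$ is the derivative of $\mu$. So far, (11) holds whenever $\mu(\lambda)$ vanishes on the soft rows, and it does not involve the soft entries of $w_\lambda$.

Set those entries to zero for the moment. The left side of (11) is then a linear functional of $\mu$ that factors through the soft part of $\mu(\lambda)$. We can therefore choose the soft entries so that (11) holds for all annihilators. Together with $\mu(\lambda)c_\lambda=0$, this is (8).

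*Step 4: Gluing.* Fix $J\ge1$ and $0<\delta<1/4$. Define real consistent signals on $\mathbb Z$ by
$$a(k)=\sum_{\lambda\in\Lambda_J}\kappa_{J,\lambda}a_\lambda\lambda^k=\operatorname{LIM}_t\kappa_J(\gamma_t)\alpha(k+t),$$
$$b(k)=\sum_{\lambda\in\Lambda_J}\kappa_{J,\lambda}b_\lambda\lambda^k=\operatorname{LIM}_t\kappa_J(\gamma_t)\beta(k-t).$$
As averages, they are bounded independently of $J$ and satisfy $a,b\ge-\bar s$. They vanish in the tight rows. Let
$$\tilde\alpha(k)=\alpha(k)-a(k)-\sum_{\lambda\in\Lambda}(1-\kappa_{J,\lambda})a_\lambda\lambda^k,$$
and define $\tilde\beta$ in the same way from $\beta$, $b$ and $b_\lambda$. These two signals meet the conditions on $v$ in Lemma 3, on their respective half-lines.

To arrange (7), consider
$$R_j=\sum_{i:\,1\le r_i<\infty}\ \sum_{\delta2^j\le k\le2^{j+2}}k^{r_i-1}\big(\alpha_i(k)+\beta_i(-k)\big).$$
Lemma 2(a) gives $\sum_jR_j<\infty$, so $jR_j\to0$ along a subsequence. Along it, choose $n\in[2^j,2^{j+1}]$ with $\gamma_n\to g$. Then (7) holds for both signals.

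Choose $\psi$ as in Lemma 3 with $0\le\psi\le1$ and $\psi=1$ on $[2\delta,1]$. Let $u^n_+$ and $u^n_-$ be the signals that the lemma gives for $\tilde\alpha$ and $\tilde\beta$. For $0\le k<n$, put
$$
v(k)=(\tilde\alpha-u^n_+)(k)+(\tilde\beta-u^n_-)(k-n)+\frac1n\operatorname{Re}\sum_{\lambda\in\Lambda_J}\kappa_{J,\lambda}\lambda^k(kc_\lambda+w_\lambda)+\varepsilon_np^n(k).
$$
This signal is consistent.

In a tight row of finite order, each of the first two terms is at least $-o(n^{-r_i})$. In a row of infinite order, both are nonnegative. The third term is nonnegative in all tight rows by (9). By Lemma 2(b), we can thus choose $\varepsilon_n\to0$ so that $v\ge0$ in every tight row.

In all rows, uniformly in $k$,
$$
\begin{aligned}
v(k)={}&\big(1-\psi(\tfrac kn)\big)(\alpha-a)(k)+\big(1-\psi(\tfrac{n-k}n)\big)(\beta-b)(k-n)\\
&+\big(1-\tfrac kn\big)a(k)+\tfrac kn\,b(k-n)+O(\epsilon_J)+o(1).
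\end{aligned}
$$
For rows of infinite order this uses that $\alpha_i(k)$ and $\beta_i(-k)$ tend to zero.

Up to an error $\varepsilon=O(\delta+\epsilon_J)+o(1)$, the vector $v(k)$ is therefore a convex combination of

- $\alpha(k)$ and $a(k)$, if $k\le2\delta n$;
- $\beta(k-n)$ and $b(k-n)$, if $k\ge(1-2\delta)n$;
- $a(k)$ and $b(k-n)$, otherwise.

The constant in $O(\cdot)$ is independent of $J$ and $\delta$. All these vectors are at least $-\bar s$, so $\bar s_i+v_i\ge-\varepsilon$ in the soft rows. Moreover, $v(0)$ and $v(n-1)$ are within $\varepsilon$ of $\alpha(0)$ and $\beta(-1)$.

Since $\bar s$ is positive on the soft rows, $s=\bar s+(1-O(\varepsilon))v$ is nonnegative for a suitable scalar factor. As $s-h$ is consistent, $s$ is the slack of a run of length $n$. Its end values are within $O(\varepsilon)$ of $\sigma(0)$ and $\sigma'(-1)$. Let $n\to\infty$, and then let $\delta\to0$ and $J\to\infty$. Continuity of $f$ gives $\limsup_nV_n\ge\Theta$. ∎

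## IV. Verification for Perturbed Systems

### A. Reduction to a Stationary Linear Program

Theorem 1 allows no constraint on the initial state. We will replace this constraint by a penalty, using the fact that a trajectory can be restarted at any time.

Let $(d,x)$ be a nominal trajectory, and let $\check x\in\mathcal X_0(d(k))$. Such a point exists because $\xi^kd\in\mathcal D$. Let $\check o$ be the guarantee signal of the nominal trajectory with input $\xi^kd$ and initial state $\check x$. By (2),
$$o(k+j)-\check o(j)=TA^j\big(x(k)-\check x\big),\qquad j\in\mathbb N. \tag{12}$$

Let $\mathcal O$ be the matrix stacking $T,TA,\dots,TA^{n_x-1}$, and put
$$\|e\|_*=\sup_j\|TA^je\|,\qquad\mathcal V=\{e:\|e\|_*<\infty\}.$$
The subspace $\mathcal V$ is $A$-invariant. On it, the seminorms $\|e\|_*$ and $\|\mathcal Oe\|$ have the same kernel, by the Cayley–Hamilton theorem. Hence, for some $K\ge1$,
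$$\|\mathcal Oe\|\le\|e\|_*\le K\|\mathcal Oe\|\qquad(e\in\mathcal V).$$
Both $\mathcal V$ and such a $K$ can be computed from the Jordan form of $A$ on $\mathbb R^{n_x}/\ker\mathcal O$. Finally, define the polyhedron
$$\mathcal U=\{Ax+Bd(0)-\check x:\ d\in\mathcal D,\ x\in\mathcal X_0(d(0)),\ \check x\in\mathcal X_0(d(1))\}.$$

**Lemma 4.** Let $\mathcal C$ be two-sided. If $\Sigma\vDash\mathcal C$, then:

- **(T1)** $\|o(0)\|\le M$ on all nominal trajectories;
- **(T2)** $\mathcal U\subseteq\mathcal V$, and $\|\mathcal Ou\|\le M$ for all $u\in\mathcal U$;
- **(T3)** $TA^jE\omega\to0$ as $j\to\infty$, for all $\omega\in\mathcal P$.

*Proof.* On every trajectory, each entry of $o(k)$ lies in $[-M,0]$. This gives (T1), and (12) with $k=1$ gives (T2). For (T3), fix a nominal trajectory and let the process noise take the values $0$ and $\omega$ in an arbitrary pattern. Then every finite subsum of $\sum_jTA^jE\omega$ has norm at most $M$, so the series converges absolutely. ∎

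Conditions (T1) and (T2) are checked by LP. Condition (T3) is checked by linear algebra on the span of $\mathcal P$. Under (T3), $TA^jE$ decays geometrically on that span, with computable constants. Then $\tau_i^\infty=\lim_k\tau_i^k$ is finite, and we can compute bounds $\bar\tau_i^N\ge\tau_i^\infty$ that converge to it.

Put $M'=(n_x+2)KM$. We apply Section III to the variable $z=(\mathbf d,\check x,e)$, where $x=\check x+e$ and $o$ is defined by (2). The constraints at time $k$ are:

- $\mathbf d(k)$ satisfies the assumptions, and its last $m$ blocks are the first $m$ blocks of $\mathbf d(k+1)$;
- $\check x(k)\in\mathcal X_0(d(k))$, $e(k)\in\mathcal V$ and $x(k+1)=Ax(k)+Bd(k)$;
- $\|\mathcal Oe(k)\|\le M'$ and $\|o(k)\|\le M'$.

Equalities are written as pairs of inequalities. For guarantee row $i$, the objective on runs of length $n$ is
$$o_i(n-1)-K\|\mathcal Oe(0)\|.$$
It is a concave piecewise affine function of paired entries of the slack. Denote the corresponding values by $V_{n,i}$ and $\Theta_{N,i}$.

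**Lemma 5.** Let $\mathcal C$ be two-sided, and assume (T1) and (T2). Then $V_{k+1,i}\le\hat\theta_{k,i}$ for all $k$, with equality if $\theta_j\le0$ for all $j<k$.

*Proof.* Given a run of length $k+1$, extend its input to an element of $\mathcal D$. On the nominal trajectory starting from $\check x(0)$, the $i$-th guarantee at time $k$ has value
$$o_i(k)-(TA^ke(0))_i\ge o_i(k)-K\|\mathcal Oe(0)\|.$$
This proves the inequality.

Conversely, take a nominal trajectory. Put $\check x(0)=x(0)$, choose $\check x(j)\in\mathcal X_0(d(j))$ for $j\ge1$, and let $e=x-\check x$. Then
$$e(0)=0,\qquad e(j+1)-Ae(j)\in\mathcal U. \tag{13}$$
By (T2), $e(j)\in\mathcal V$ and $\|e(j+1)\|_*\le\|e(j)\|_*+KM$.

Suppose that no trajectory violates a guarantee before time $k$. Then (12) gives $\|\mathcal Oe(j)\|\le M$ whenever $j+n_x\le k$. It follows that $\|e(j)\|_*\le(n_x+1)KM$ for all $j\le k$. By (12) and (T1), also $\|o(j)\|\le M'$ for $j\le k$. The trajectory therefore gives a run of length $k+1$ with objective value $o_i(k)$. ∎

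### B. The Algorithm and Its Properties

**Algorithm 1** (Verification of two-sided contracts).

1. If one of (T1)–(T3) fails, return **false**.
2. For $N=1,2,\dots$:
   - (a) If $\theta_k>0$ for some $k<2N$, as computed from (3), return **false**.
   - (b) If $\Theta_{N,i}+\bar\tau_i^N\le0$ for all $i$, return **true**.

If $\Lambda$ consists of roots of unity, then $G$ is finite, and step 2(b) solves $|G|$ linear programs per guarantee row. Otherwise, step 2(b) is a first-order sentence with real algebraic coefficients, and it is decided by quantifier elimination.

**Theorem 2** (Correctness and completeness). Let $\Sigma$ and $\mathcal C$ satisfy the standing assumptions, with rational data and noise sets semialgebraic over $\mathbb Q$. Let $\mathcal C$ be two-sided. The matrix $A$ is arbitrary, and $\mathcal D$ may be unbounded.

1. If Algorithm 1 returns true, then $\Sigma\vDash\mathcal C$.
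2. It returns false if and only if $\Sigma\nvDash\mathcal C$.
3. If $\Sigma\vDash\mathcal C$, then for every $i$,
$$\Theta_{N,i}+\bar\tau_i^N\ge\sup_{k\ge2N}\theta_{k,i},\qquad\lim_{N\to\infty}\big(\Theta_{N,i}+\bar\tau_i^N\big)=\limsup_{k\to\infty}\theta_{k,i}.$$

In particular, the algorithm can fail to halt only if $\Sigma\vDash\mathcal C$ and $\theta_\infty=0$.

*Proof.* Suppose that the algorithm returns true at level $N$ although $\Sigma\nvDash\mathcal C$. Let $k$ be the first time with $\theta_k>0$. Step 2(a) shows that $k\ge2N$. By (3), Lemma 5 and Theorem 1,
$$\theta_{k,i}=V_{k+1,i}+\tau_i^k\le\Theta_{N,i}+\bar\tau_i^N\le0$$
for every $i$. This contradiction proves the first claim.

A negative answer is correct by Lemma 4 and the definition of $\theta_k$. If $\Sigma\nvDash\mathcal C$, the algorithm never returns true. It therefore stops at step 1 or eventually finds a positive $\theta_k$. This proves the second claim.

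If $\Sigma\vDash\mathcal C$, Lemmas 4 and 5 give $\theta_{k,i}=V_{k+1,i}+\tau_i^k$ for every $k$. The third claim now follows from Theorem 1. If also $\theta_\infty<0$, step 2(b) succeeds for all large $N$. ∎

The margin is needed only asymptotically, so the guarantees may be attained with equality during a transient.

**Corollary 1.** Under the hypotheses of Theorem 2, let $\epsilon>0$ be rational. There is an algorithm that always halts, and that either decides whether $\Sigma\vDash\mathcal C$ or finds a time $k$ with $\theta_k>-\epsilon$. If $\Sigma\vDash\mathcal C$, the worst case $\sup_k\theta_k$ can be computed to within $\epsilon$.

*Proof.* For the first claim, let Algorithm 1 also stop when some computed $\theta_k$ exceeds $-\epsilon$. For the second, $\max_{k<2N}\theta_k$ is a lower bound on $\sup_k\theta_k$. Its maximum with the numbers $\Theta_{N,i}+\bar\tau_i^N$ is an upper bound. Both converge to $\sup_k\theta_k$. ∎

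For strictly stable systems, restarting can be combined with the usual truncation of a geometric tail [1], [5]. This gives a rate, and it also covers some one-sided contracts.

**Theorem 3.** Under the standing assumptions, let $A$ be strictly stable and let $\mathcal OA^{n_x}\mathcal U$ be bounded. Then there are constants $c>0$ and $0<\rho<1$, computable for data as in Theorem 2, such that
$$\theta_k\le\theta_N+c\rho^N\qquad(k\ge N\ge n_x).$$
Consequently, if $\sup_k\theta_k\le-\epsilon$, satisfaction is certified by $O(\log(1/\epsilon))$ evaluations of (3), with a constant depending on the data.

*Proof.* Choose $\rho<1$ larger than the spectral radius of $A$. For $j\ge n_x$ we have $\|TA^ju\|\le c_1\rho^j\|\mathcal OA^{n_x}u\|$, with $c_1$ obtained from the Jordan form. Restart a nominal trajectory at time $k-N$. By (12) and (13),
$$\|o(k)-\check o(N)\|\le\sum_{j\ge N}\sup_{u\in\mathcal U}\|TA^ju\|=O(\rho^N).$$
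Also $\tau_i^k-\tau_i^N=O(\rho^N)$. Now apply (3), and choose $N$ with $c\rho^N\le\epsilon$. ∎

The boundedness hypothesis follows from (T2). It also holds for the one-sided vehicle contract in [1], where $TA=0$.

**Remark 1.** The Positivity Problem asks whether an integer linear recurrence $y(k)=CA^kx_0$ is always nonnegative [16]. Decidability has been announced for simple recurrences [20], but to our knowledge the general problem is open. As in [7], it limits what can be expected here.

The one-sided guarantee $y\ge-1/2$ holds exactly when the sequence is nonnegative, and it then has margin at least $1/2$. After scaling $A$ and $x_0$ by small positive rationals, nonnegativity is also equivalent to the two-sided guarantee $0\le y\le1$ for a strictly stable system. Thus removing either two-sidedness or the exception $\theta_\infty=0$ from Theorem 2 would decide Positivity.

## V. Examples

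In both examples $m=1$, $\mathfrak G^1=0$ and $y=x$.

### A. A Stable Scalar System

Let $x(k+1)=x(k)/2+\omega(k)$ with $|\omega(k)|\le1$ and $|x(0)|\le2$. Take the guarantee $|y|\le3$. Then $\theta_k=-1$ for all $k$, and Algorithm 1 returns true.

Algorithm 3 of [1] subtracts at least $\tau^\infty=2$ from the guarantee at every time. It therefore requires $|x(0)|\le1$. It rejects the contract for every value of its precision parameter, and a greater induction depth would not help.

### B. An Integrator with a Fuel Budget

Let $x(k+1)=x(k)+d_1(k)$ with $x(0)=0$. The input $d_2$ records the remaining fuel:
$$|d_1(k)|\le d_2(k)-d_2(k+1),\qquad|d_1(k+1)|\le d_2(k+1),\qquad d_2(k)\le1.$$
These assumptions are extendable, by appending zeros. The guarantee $|y|\le2$ holds with margin $1$.

The induction step of [1] fails at every depth, since it allows the state to rest at $2$ with a full tank and then move to $3$. Methods that perturb every transition also fail, since any persistent disturbance makes $x$ drift without bound.

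In our relaxation, $e=x$ and $K=1$. For $N=1$, constraint (5d) with $J=0$ gives
$$|x'(-1)-x(1)|\le d_2(1)-d_2'(-1),$$
where primes denote tail variables. Together with (5a), this yields $|x'(-1)-x(0)|\le1$. Hence $\Theta_{1,i}\le-1$, and Algorithm 1 returns true at its first level.

## VI. Conclusions

Under the standing assumptions, two-sided LTI contracts for perturbed linear systems can be decided whenever the asymptotic margin is nonzero, without stability of the system or boundedness of the inputs. The reason is that weighted sums of the constraints asymptotically capture everything that the middle of a long run imposes on the bounded quantities at its ends. We leave open how fast the hierarchy converges, and whether quantifier elimination over the phase can always be replaced by finitely many linear programs.

## References

[1] M. Sharf, B. Besselink, K. H. Johansson, "Verifying contracts for perturbed control systems using linear programming," arXiv:2111.01259.

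[2] M. Sharf, B. Besselink, A. Molin, Q. Zhao, K. H. Johansson, "Assume/guarantee contracts for dynamical systems: Theory and computational tools," arXiv:2012.12657.

[3] M. Sharf, B. Besselink, K. H. Johansson, "Verifying compositional refinement of assume/guarantee contracts using linear programming," arXiv:2103.13743.

[4] M. Sharf, B. Besselink, K. H. Johansson, "Contract composition for dynamical control systems: Definition and verification using linear programming," arXiv:2211.01298.

[5] S. V. Raković, E. C. Kerrigan, K. I. Kouramas, D. Q. Mayne, "Invariant approximations of the minimal robust positively invariant set," *IEEE Trans. Automat. Control*, 2005.

[6] A. Ernst, L. Grüne, J. Rieger, "A linear programming approach to approximating the infinite time reachable set of strictly stable linear control systems," arXiv:1902.05239.

[7] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell, "On the decidability of reachability in linear time-invariant systems," arXiv:1802.06575.

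[8] M. Fränzle, "Analysis of hybrid systems: An ounce of realism can save an infinity of states," *CSL*, 1999.

[9] S. Akshay, H. Bazille, B. Genest, M. Vahanwala, "On robustness for the Skolem, Positivity and Ultimate Positivity problems," arXiv:2211.02365.

[10] J. D'Costa, T. Karimov, R. Majumdar, J. Ouaknine, M. Salamati, J. Worrell, "The pseudo-reachability problem for diagonalisable linear dynamical systems," arXiv:2204.12253.

[11] T. Karimov, "Verification of linear dynamical systems via o-minimality of the real numbers," arXiv:2410.13053.

[12] T. Karimov, J. Ouaknine, J. Worrell, "Termination is decidable for linear constraint loops over the reals," arXiv:2612.11770.

[13] Y. Zhao, T. Zhao, T. Gan, "On the termination of linear constraint loops," arXiv:2612.20477.

[14] T. Murata, "Petri nets: Properties, analysis and applications," *Proc. IEEE*, 1989.

[15] L. W. McKenzie, "Turnpike theory," *Econometrica*, 1976.

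[16] J. Ouaknine, J. Worrell, "Positivity problems for low-order linear recurrence sequences," *SODA*, 2014.

[17] A. W. Tucker, "Dual systems of homogeneous linear relations," in *Linear Inequalities and Related Systems*, 1956.

[18] D. W. Masser, "Linear relations on algebraic groups," in *New Advances in Transcendence Theory*, 1988.

[19] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 1951.

[20] "The Skolem problem in arbitrary order and positivity for simple recurrences," arXiv:2612.33319.

[21] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, 1969.

## Appendix

We prove Lemma 3 by correcting the cut-off signal one frequency at a time. The correction uses the following complex variant of a theorem on elementary vectors [21].

**Lemma 6.** Let $Q$ be a complex matrix with $q$ rows, let $X\in\mathbb C^q$, and let $t\in\mathbb R^q$ be nonnegative. Suppose that $|\mu X|\le\sum_i|\mu_i|t_i$ for every nonzero $\mu$ of minimal support in the left kernel of $Q$. Then some $X'\in\operatorname{Im}Q$ satisfies $|X'_i-X_i|\le qt_i$ for all $i$.

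*Proof.* By compactness it suffices to treat $t>0$, and by scaling the rows we may take all $t_i=1$. Write a basis of the left kernel as the rows of a matrix. Choose a maximal square submatrix whose determinant has the largest modulus, and multiply by its inverse. The new rows have minimal support, and by Cramer's rule their entries have modulus at most $1$. Each therefore satisfies $|\mu X|\le q$. For each row, subtract $\mu X$ from the entry of $X$ in its pivot column. ∎

*Proof of Lemma 3.* For each minimal dependent set of rows of $H$ over $\mathbb R(\xi)$, choose an annihilator supported on that set with coprime entries. Call these finitely many annihilators *circuits*.

For $\eta\in\mathbb T\setminus\Lambda$, the dependent sets of rows of $H(\eta)$ are the same as those over $\mathbb R(\xi)$. So the vectors of minimal support in its left kernel are the multiples of the vectors $\mu(\eta)$, with $\mu$ a circuit. In particular, a nonzero entry $\mu_i$ of a circuit has no zero in $\mathbb T\setminus\Lambda$. Factoring $\mu_i$ into linear factors gives
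$$|\mu_i^{(j)}(\eta)|=O\big(|\mu_i(\eta)|\operatorname{dist}(\eta,\Lambda)^{-j}\big). \tag{14}$$

Let $\Xi\subset\mathbb T$ be a rotated copy of the $2n$-th roots of unity. Choose the rotation so that $\Delta(\eta):=n\operatorname{dist}(\eta,\Lambda)$ is bounded below on $\Xi$ by a positive constant independent of $n$. For a signal $w$ supported in $[0,2n)$, put $\mathcal F[w](\eta)=\sum_kw(k)\eta^{-k}$. Then
$$w(k)=\frac1{2n}\sum_{\eta\in\Xi}\mathcal F[w](\eta)\eta^k\quad(0\le k<2n),\qquad\sum_{\eta\in\Xi}|\mathcal F[w](\eta)|^2=2n\sum_k|w(k)|^2.$$

Put $\psi_0(k)=\psi(k/n)$ and $\psi_j=(\xi^{-1}-1)^j\psi_0$. For fixed $j$ and large $n$, the function $\psi_j$ is $O(n^{-j})$ and is supported in $[\delta n,2n)$. For a polynomial $\pi$, shifting the summation index and expanding $\pi(\eta\xi^{-1})$ about $\eta$ gives
$$\mathcal F[\psi_0\cdot\pi(\xi)v_i](\eta)=\sum_{j\ge0}\frac{\eta^j}{j!}\pi^{(j)}(\eta)\,\mathcal F[\psi_jv_i](\eta). \tag{15}$$

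Define $X_i(\eta)=\mathcal F[\psi_0v_i](\eta)$ if $r_i<\infty$, and $X_i(\eta)=0$ otherwise. Fix $\Delta_0\ge1$. We will find tolerances $t_i(\eta)\ge0$, zero when $r_i=\infty$, such that
$$|\mu(\eta)X(\eta)|\le\sum_i|\mu_i(\eta)|\,t_i(\eta)\quad\text{for all circuits }\mu\text{ and all }\eta\in\Xi, \tag{16}$$
$$\sum_{\eta\in\Xi}t_i(\eta)\le\big(O(\Delta_0^{-1/2})+o(1)\big)\,n^{1-r_i}\quad\text{if }r_i<\infty. \tag{17}$$
If a circuit uses only rows of infinite order, (16) is trivial. We consider the other circuits.

*Frequencies with $\Delta(\eta)>\Delta_0$.* Apply (15) to $\mu(\xi)v=0$. The terms with $j=0$ and $r_i<\infty$ add up to $\mu(\eta)X(\eta)$.

By Lemma 2(a), all terms with $r_i=\infty$ decay faster than any power of $n$. In contrast, each nonzero $|\mu_i(\eta)|$ is at least a fixed negative power of $n$. We bound the remaining terms using (14). For a large enough constant $c$ and large $n$, (16) then holds with
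$$t_i(\eta)=n^{-r_i-1}+\frac{c}{\Delta(\eta)}\sum_{j=1}^{j_0}n^j\big|\mathcal F[\psi_jv_i](\eta)\big|\qquad(r_i<\infty),$$
where $j_0$ bounds the degrees of the circuits. The first summand contributes $O(n^{-r_i})$ to (17).

For a tight row, $n^j|\mathcal F[\psi_jv_i](\eta)|=O(Y_i(n))$. Also $\sum_{\eta}1/\Delta(\eta)=O(\log n)$. By (7), the second summand contributes $o(n^{1-r_i})$.

For a soft row, Parseval's identity gives $\sum_\eta n^{2j}|\mathcal F[\psi_jv_i](\eta)|^2=O(n^2)$. Also $\sum_{\Delta(\eta)>\Delta_0}\Delta(\eta)^{-2}=O(1/\Delta_0)$. By the Cauchy–Schwarz inequality, the second summand contributes $O(n\Delta_0^{-1/2})$.

*Frequencies with $\Delta(\eta)\le\Delta_0$.* Their number is bounded independently of $n$. It therefore suffices to prove (16) with $t_i(\eta)=o(n^{1-r_i})$. By (7), the tight rows already satisfy $X_i(\eta)=o(n^{1-r_i})$. It remains to bound
$$\Phi=\sum_{i\text{ soft}}\mu_i(\eta)X_i(\eta)$$
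for a circuit that uses a soft row.

Let $\lambda\in\Lambda$ be nearest to $\eta$, so that $|\eta-\lambda|\asymp1/n$. For $\mu_i\ne0$, let $l_i$ be its order of vanishing at $\lambda$, so that $|\mu_i(\eta)|\asymp n^{-l_i}$. Let $l$ be the least $l_i$ over the soft rows. Then $\Phi=O(n^{1-l})$.

If some tight row of the circuit has $l_i+r_i<l$, then $\Phi=o(|\mu_i(\eta)|n^{1-r_i})$, as required.

Otherwise, $l-l_i\le r_i$ for every tight row of the circuit. Write $\mu_i=(\xi-\lambda)^l\pi_i$ on the soft rows, and put $\varphi=\sum_{i\text{ soft}}\pi_i(\xi)v_i$. Then
$$(\xi-\lambda)^l\varphi=-\sum_{i\text{ tight}}\mu_i(\xi)v_i.$$
On summable sequences, the tail sum $w\mapsto-\sum_{j\ge k}\lambda^{k-1-j}w(j)$ is a right inverse of $\xi-\lambda$. By Lemma 2(a), it can be applied to a tight row $v_i$ any finite number of times up to $r_i$, and the result tends to zero. The right side above thus equals $(\xi-\lambda)^l\varphi_0$ for some sequence $\varphi_0$ that tends to zero.

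It follows that $\varphi-\varphi_0$ is $\lambda^k$ times a polynomial. This polynomial is constant because $\varphi$ is bounded. The constant is zero because $\operatorname{LIM}_k\lambda^{-k}v(k)=0$. Hence $\varphi(k)\to0$, and (15) gives
$$\Phi=(\eta-\lambda)^l\big(\mathcal F[\psi_0\varphi](\eta)+O(1)\big)=o(n^{1-l}).$$
This is $o(|\mu_i(\eta)|\,n)$ for a soft row with $l_i=l$. We have now proved (16) and (17).

By Lemma 6, there are vectors $X'(\eta)\in\operatorname{Im}H(\eta)$ with $|X_i'(\eta)-X_i(\eta)|\le qt_i(\eta)$. Set
$$u^n(k)=\operatorname{Re}\frac1{2n}\sum_{\eta\in\Xi}X'(\eta)\eta^k.$$
This signal is consistent and vanishes in the rows of infinite order. In every other row, (17) shows that it differs from $\psi_0v_i$ by at most $\big(O(\Delta_0^{-1/2})+o(1)\big)n^{-r_i}$ on $[0,2n)$. Letting $\Delta_0$ tend to infinity sufficiently slowly with $n$ completes the proof. ∎
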